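\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bd}{\boldsymbol{d}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\step}{step}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\co}{co}

\begin{document}
\begin{frontmatter}

\title{A Branching Value-Function Method with Optimal Exponent for Perturbed Pessimistic Bilevel Problems That Are Affine in the Leader's Variable}
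\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the perturbed pessimistic bilevel problem PBP$\epsilon$, the leader minimizes its worst cost over all $\epsilon$-optimal responses of the follower. We study its global solution when the objectives are affine in the leader's variable, without any convexity in the follower's variable. A Branching Value-Function Method (BVFM) finds a decision whose cost at tolerance $\epsilon$ exceeds the optimal cost at tolerance $\epsilon+\eta$ by at most $\sigma$. If the leader mixes $n$ actions and the costs lie in $[0,1]$, it uses $n^{O(\rho)}$ evaluations of the pessimistic objective for each element of a set of reference responses, where
\[
\rho=\frac{\ln\big(1+\max\{\sigma/\eta,\eta/\sigma\}\big)}{\max\{\sigma,\eta\}^{2}}.
\]
For bimatrix games the running time is polynomial for all fixed $\sigma,\eta>0$. The order of $\rho$ is optimal for oracle algorithms and, under the Exponential Time Hypothesis (ETH), for explicitly given games. Under ETH the case $\eta=0$ requires quasi-polynomial time, which closes the gap left open by Gan, Han, Wu and Xu for robust Stackelberg equilibria. For general smooth objectives, and given approximate global evaluations of the pessimistic objective, a restarted version of BVFM has only stationary accumulation points, in a proximal sense introduced here.
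\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:1}

Bilevel optimization describes a leader who chooses $\bx\in\cX$ and a follower who answers by minimizing its own objective. Data reweighting, Generative Adversarial Networks (GAN) and Stackelberg games all have this form. Let $F$ be the objective of the upper level (UL) problem and $f$ that of the lower level (LL) problem. When the LL problem has several solutions and the follower cannot be expected to cooperate, the leader faces the pessimistic bilevel problem
\[
\min_{\bx\in\cX}\ \max_{\by\in\cS(\bx)}F(\bx,\by),\qquad
\cS(\bx):=\operatorname*{arg\,min}_{\by\in\cY}f(\bx,\by).
\]
This problem is unstable, and it assumes that the follower optimizes exactly. A classical remedy \cite{LM,LSS} gives the follower a tolerance $\epsilon>0$. With $f^*(\bx):=\min_{\by\in\cY}f(\bx,\by)$ and $\cS_\epsilon(\bx):=\{\by\in\cY:f(\bx,\by)\le f^*(\bx)+\epsilon\}$, the perturbed pessimistic bilevel problem PBP$\epsilon$ is
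\begin{equation}\label{eq:pbp}
v(\epsilon):=\inf_{\bx\in\cX}\varphi_\epsilon(\bx),\qquad
\varphi_\epsilon(\bx):=\max\{F(\bx,\by):\by\in\cS_\epsilon(\bx)\}.
\end{equation}

The starting point of this paper is the work of Huo, Liu and Su \cite{HLS}, who sought a provably convergent algorithm for \eqref{eq:pbp} with a nonlinear LL problem. They replace $f^*(\bx)$ by the value of a computed response and treat the resulting constraint by a log barrier. Their analysis requires $f$ to be jointly convex and $F$ to be strongly concave in $\by$. It also requires the barrier maximizers to stay uniformly away from the boundary of that constraint. The conclusion is a Fritz John condition. Later first-order methods for pessimistic problems also aim at stationarity. They include the single-loop methods of Cao et al.\ \cite{CZZ,CZZZ}, and the randomized penalty method of Yang, Jiang and Yue \cite{YJY} for locally Lipschitz definable value functions. For nonconvex followers, Wiesemann et al.\ \cite{WTKR} give a convergent global discretization scheme, whose subproblems are themselves nonconvex programs in $\bx$.

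The cost of solving \eqref{eq:pbp} globally has remained unknown even for bimatrix games, where the leader mixes $n$ actions and the follower has $N$ actions. There the optimistic problem reduces to $N$ linear programs \cite{CS}. Problem \eqref{eq:pbp} is the robust Stackelberg problem of Gan, Han, Wu and Xu \cite{GHWX}, except that they define $\cS_\epsilon$ by a strict inequality. They rule out a fully polynomial approximation scheme unless $\mathrm{P}=\mathrm{NP}$. They also attain additive error $\sigma$ in time $n^{O(\log N/\sigma^2)}$, up to polynomial factors, and they pose closing the gap between these two results as an open question. A similar quasi-polynomial scheme is known for persuasion \cite{YZ}.

We show that the answer is governed by a second accuracy parameter. We compare $\varphi_\epsilon(\bx)$ with $v(\epsilon+\eta)$ for a small $\eta>0$. Suppose that $\bx$ is poor in this comparison and that $\by$ is its worst response. A good decision must either lower the leader's cost at $\by$, or make $\by$ unattractive to the follower. Each alternative gives a direction of progress, but we cannot tell which one holds. We therefore follow both. Along the correct branch a potential function decreases at every step, and this keeps the whole tree small. The contributions are the following, with $\rho$ as in \eqref{eq:rho} below.

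\begin{enumerate}
\item[(1)] \emph{Global approximation.} Let $F$ be convex in $\bx$ and let $f$ be affine in $\bx$ up to a term independent of $\by$, both with normalized gradients. Our method BVFM finds $\bx$ with $\varphi_\epsilon(\bx)\le v(\epsilon+\eta)+\sigma$. For each element of a set of reference responses, it uses $n^{O(\rho)}$ approximate evaluations of $\varphi_\epsilon$ on the simplex, and $e^{O(\rho)}$ on a Euclidean unit ball of any dimension (Theorem~\ref{thm:upper}). For bimatrix games this is polynomial time. For each game, the slack $\eta$ can be removed for all $\epsilon$ outside a set of small measure (Corollary~\ref{cor:games}).

\item[(2)] \emph{Matching lower bounds.} For fixed rational $\epsilon\in(0,1)$ and small $\sigma,\eta$, the order of $\rho$ cannot be improved. This holds unconditionally for randomized oracle algorithms (Theorem~\ref{thm:oracle}) and under ETH for bimatrix games (Theorem~\ref{thm:eth}). Under ETH there is no polynomial-time approximation scheme for $\eta=0$, and the exponent of \cite{GHWX} has optimal order in the input length and in $\sigma$.

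\item[(3)] \emph{Nonlinear problems.} For mixtures of Lipschitz objectives with a convex LL problem and a concave UL objective, we obtain a global approximation scheme with no slack, whose oracle cost is polynomial in $n$ and independent of the dimension of $\by$ (Corollary~\ref{cor:convex}). For arbitrary objectives with Lipschitz gradients in $\bx$, and given the same kind of evaluations, a restarted BVFM has only stationary accumulation points in the sense of Definition~\ref{def:stat} (Theorem~\ref{thm:stat}).
\end{enumerate}

Several ingredients come from earlier work. The disjunctive view of pessimistic constraints is used in \cite{WTKR}, and branching on violated semi-infinite disjunctions in \cite{SGW}. Online learning is combined with a worst-case oracle in \cite{BHKM}. Enumerating the unknown choices of a short iterative process is familiar from core-set clustering \cite{BHI} and from learning with a margin \cite{DKM}. The lower bounds use a form of the random access codes of \cite{ANTV}, and they group Boolean variables into large alphabets, as in \cite{Tr}. What is new is that two branches suffice for PBP$\epsilon$, the exponent that results from their unequal progress, and the construction that matches this exponent.

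Section~\ref{sec:2} fixes the setting and Section~\ref{sec:3} describes the algorithms. Section~\ref{sec:4} states the main results, Section~\ref{sec:5} applies them, and Section~\ref{sec:6} concludes. The proofs are in the appendices.

\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, and $\Delta_n$ for the probability simplex in $\mathbb{R}^n$. The dual of a norm $\|\cdot\|$ is $\|\cdot\|_*$. The convex hull is $\co$, and the Euclidean projection onto $\cU$ is $\proj_{\cU}$. For $\sigma,\eta>0$ we put
\begin{equation}\label{eq:rho}
A:=\max\{\sigma,\eta\},\qquad \xi:=\frac{A}{\min\{\sigma,\eta\}},\qquad \rho:=\frac{\ln(1+\xi)}{A^2}.
\end{equation}

\section{Preliminaries}\label{sec:2}

This section states the assumptions and the solution concept, and recalls one fact from online learning.

\subsection{Problem Setting}

\begin{assumption}\label{as:1}
The set $\cY\subset\mathbb{R}^m$ is nonempty and compact (it may be finite), and $F,f$ are continuous on $\cX\times\cY$. One of the following holds.
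\begin{enumerate}
\item[(S)] $\cX=\Delta_n$ with $n\ge2$, and $\|\cdot\|$ is the $l_1$ norm. In this case we always take $\sigma,\eta\le1$.
\item[(E)] $\cX\subset\mathbb{R}^n$ is nonempty, compact and convex, $\|\cdot\|$ is the $l_2$ norm, and $\diam\cX\le H$.
\end{enumerate}
\end{assumption}

Only differences of LL values matter, so we put $g(\bx,\by,\bz):=f(\bx,\by)-f(\bx,\bz)$.

\begin{assumption}\label{as:2}
The functions $F$ and $g$ are differentiable in $\bx$, with $\|\nabla_{\bx}F\|_*\le1$ and $\|\nabla_{\bx}g\|_*\le1$. There is $L\ge0$ such that, for all $\bx,\bu\in\cX$ and $\by,\bz\in\cY$,
\begin{align*}
F(\bu,\by)&\ge F(\bx,\by)+\langle\nabla_{\bx}F(\bx,\by),\bu-\bx\rangle-\tfrac L2\|\bu-\bx\|^2,\\
g(\bu,\by,\bz)&\le g(\bx,\by,\bz)+\langle\nabla_{\bx}g(\bx,\by,\bz),\bu-\bx\rangle+\tfrac L2\|\bu-\bx\|^2.
\end{align*}
\end{assumption}

Nothing beyond continuity is assumed in $\by$. If $F$ and $f$ have bounded and uniformly Lipschitz gradients in $\bx$, as in \cite{HLS}, then Assumption~\ref{as:2} holds after $F$, $f$ and $\epsilon$ are divided by a constant. Our global results concern $L=0$. This means that $F$ is convex in $\bx$ and that $f$ is affine in $\bx$ up to a function of $\bx$ alone. Even then $\varphi_\epsilon$ is in general nonconvex and discontinuous.

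\begin{example}\label{ex:mix}
A \emph{mixture problem} has $\cX=\Delta_n$ and
\[
F(\bx,\by)=\sum_{i=1}^n x_iF_i(\by),\qquad f(\bx,\by)=\sum_{i=1}^n x_if_i(\by),
\]
with continuous $F_i,f_i:\cY\to[0,1]$. It satisfies both assumptions in case (S), with $L=0$. A \emph{bimatrix game} is a mixture problem with finite $\cY$ and rational costs. We then call the elements of $\cY$ columns, and write $\ell$ for the bit length of the input.
\end{example}

\begin{definition}\label{def:sol}
For $\sigma>0$ and $\eta\ge0$, a point $\bx\in\cX$ is a \emph{$(\sigma,\eta)$-solution} of PBP$\epsilon$ if $\varphi_\epsilon(\bx)\le v(\epsilon+\eta)+\sigma$.
\end{definition}

The cost of $\bx$ is still measured against every $\epsilon$-optimal response. Only the benchmark faces a slightly less accurate follower. The algorithms access the problem through gradients in $\bx$ and through the following two objects.

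\begin{definition}\label{def:eval}
Let $\sigma,\eta>0$. An \emph{evaluation} at $\bx$ with accuracy $(\sigma,\eta)$ returns $\by\in\cY$ such that
\begin{equation}\label{eq:eval}
f(\bx,\by)\le f^*(\bx)+\epsilon+\eta/4,\qquad F(\bx,\by)\ge\varphi_\epsilon(\bx)-\sigma/4 .
\end{equation}
A \emph{reference set} with accuracy $\eta$ is a finite set $\cZ\subset\cY$ such that $\min_{\bz\in\cZ}f(\bu,\bz)\le f^*(\bu)+\eta/4$ for all $\bu\in\cX$.
\end{definition}

In a bimatrix game an evaluation is a scan of the columns, and $\cZ=\cY$ is a reference set. In general an evaluation is an approximate global optimization over $\by$, and every sufficiently fine net of $\cY$ is a reference set. Section~\ref{sec:5} accounts for the cost of both.

\subsection{Basic Tools}

A \emph{search region} consists of a set $\cU\subset\cX$, a starting point $\bx_0$ and a budget $R$. It comes with a potential $D\ge0$ and a step rule.

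In case (S), we take $\cU=\Delta_n$, the uniform distribution $\bx_0$, any $R\ge4\ln n$, and
\[
D(\bu,\bx):=4\sum_iu_i\ln\frac{u_i}{x_i},\qquad
\step(\bx,\bd,\gamma)_i:=\frac{x_i(1-\gamma d_i/2)}{1-\gamma\langle\bd,\bx\rangle/2}.
\]
Here $\|\bd\|_*\le1$ and $0<\gamma\le1$, so all iterates have positive coordinates.

In case (E), $\cU$ is any closed convex subset of $\cX$, $\bx_0\in\cU$, $R\ge\max_{\bu\in\cU}\|\bu-\bx_0\|^2$, and
\[
D(\bu,\bx):=\|\bu-\bx\|^2,\qquad \step(\bx,\bd,\gamma):=\proj_{\cU}(\bx-\gamma\bd).
\]
In both cases $D(\bu,\bx_0)\le R$ on $\cU$. The next statement is the standard progress estimate for multiplicative weights \cite{AHK} and for the perceptron.

\begin{proposition}\label{pro:step}
Let $\bx,\bu\in\cU$, $\|\bd\|_*\le1$ and $\langle\bd,\bx-\bu\rangle\ge\gamma>0$. In case (S), let $\gamma\le1$ and let $\bx$ have positive coordinates. Then
\[
D(\bu,\step(\bx,\bd,\gamma))\le D(\bu,\bx)-\gamma^2.
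\]
\end{proposition}

\section{Algorithm}\label{sec:3}

Penalty and barrier methods combine $\nabla_{\bx}F$ and $-\nabla_{\bx}g$ into one direction by means of a multiplier. We keep the two directions separate.

\subsection{A Two-Way Alternative}

As in \cite{HLS}, the value function $f^*$ is replaced by the LL value of one response $\bz$. Here $\bz$ is meant to be nearly optimal at an unknown competitor $\bu$, and it stays fixed while $\bx$ moves.

\begin{proposition}\label{pro:alt}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold. Let $\bx,\bu\in\cX$ satisfy $L\|\bu-\bx\|^2\le\min\{\sigma,\eta\}/2$. Let $\by$ satisfy \eqref{eq:eval}, and let $\bz\in\cY$ satisfy $f(\bu,\bz)\le f^*(\bu)+\eta/4$. If $F(\bx,\by)>\varphi_{\epsilon+\eta}(\bu)+\sigma/2$, then
\[
\langle\nabla_{\bx}F(\bx,\by),\bx-\bu\rangle\ge\frac\sigma4
\qquad\text{or}\qquad
\langle-\nabla_{\bx}g(\bx,\by,\bz),\bx-\bu\rangle\ge\frac\eta4 .
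\]
\end{proposition}

There are two alternatives regardless of the size of $\cY$. By Proposition~\ref{pro:step}, the first is worth $\sigma^2/16$ units of potential and the second $\eta^2/16$.

\subsection{The Algorithm BVFM for Problem PBP$\epsilon$}

Algorithm~\ref{alg:1} follows both alternatives. A node $(\bx,w)$ stores an iterate and the amount $w$ by which the potential has decreased if all choices leading to the node were correct. A branch ends when $w$ would exceed the budget.

\begin{algorithm}[htb]
\caption{Branching Value-Function Method (BVFM)}\label{alg:1}
\begin{algorithmic}[1]
\REQUIRE $\sigma,\eta>0$, a search region $(\cU,\bx_0,R)$, a reference set $\cZ$ with accuracy $\eta$
\FOR{each $\bz\in\cZ$}
\STATE Start a list with the single node $(\bx_0,0)$
\WHILE{the list is not empty}
\STATE Remove a node $(\bx,w)$, obtain $\by$ satisfying \eqref{eq:eval}, and record $(\bx,\by)$
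\FOR{$(\bd,\gamma)=(\nabla_{\bx}F(\bx,\by),\sigma/4)$ and $(\bd,\gamma)=(-\nabla_{\bx}g(\bx,\by,\bz),\eta/4)$}
\STATE If $w+\gamma^2\le R$, add the node $(\step(\bx,\bd,\gamma),\,w+\gamma^2)$
\ENDFOR
\ENDWHILE
\ENDFOR
\RETURN a recorded pair $(\hat\bx,\hat\by)$ with the smallest value of $F$
\end{algorithmic}
\end{algorithm}

If $L=0$, one run on $\cU=\cX$ suffices. If $L>0$, Proposition~\ref{pro:alt} applies only on small regions. Algorithm~\ref{alg:2} then restarts BVFM on balls of geometrically increasing radii around the current point.

\begin{algorithm}[htb]
\caption{Restarted BVFM, for case (E) with $L>0$}\label{alg:2}
\begin{algorithmic}[1]
\REQUIRE $\sigma>0$, $\bx\in\cX$, a reference set $\cZ$ with accuracy $\sigma$. All evaluations have accuracy $(\sigma,\sigma)$
\STATE Put $\sigma_j=4^j\sigma$ and $r_j=\sqrt{\sigma_j/(8L)}$. Let $J\ge0$ be least with $r_J\ge H$
\STATE Obtain $\by$ by an evaluation at $\bx$
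\LOOP
\STATE For $j=0,\dots,J$, run Algorithm~\ref{alg:1} with both parameters equal to $\sigma_j$, on $\cU_j=\{\bu\in\cX:\|\bu-\bx\|\le r_j\}$, with $\bx_0=\bx$ and $R=r_j^2$
\STATE Let $(\hat\bx,\hat\by)$ be the returned pair with the smallest value of $F$
\STATE If $F(\hat\bx,\hat\by)\le F(\bx,\by)-\sigma/4$, set $(\bx,\by)=(\hat\bx,\hat\by)$. Otherwise return $\bx$
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:4}

We first introduce the stationary condition used when $L>0$. We then state the convergence results and the lower bounds.

\subsection{Stationary Condition for Problem PBP$\epsilon$}

For a nonconvex follower the infimum in \eqref{eq:pbp} need not be attained. We therefore use the lower semicontinuous envelope $\bar\varphi_\epsilon$ of $\varphi_\epsilon$ on $\cX$, which attains the value $v(\epsilon)$.

\begin{definition}\label{def:stat}
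Consider case (E), and let $K\ge0$ and $\sigma>0$. A point $\bx\in\cX$ is \emph{$(\sigma,K)$-stationary} if
\[
\varphi_\epsilon(\bx)\le\varphi_{\epsilon+t}(\bu)+t\quad\text{for all }\bu\in\cX,\text{ where }t=\sigma+K\|\bu-\bx\|^2 .
\]
It is \emph{$K$-stationary} if the same holds with $\sigma=0$ and with $\bar\varphi_\epsilon(\bx)$ on the left.
\end{definition}

\begin{proposition}\label{pro:stat}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold in case (E).
\begin{enumerate}
\item[(1)] Every local minimizer of $\varphi_\epsilon$ or of $\bar\varphi_\epsilon$ on $\cX$ is $K$-stationary for some $K$.
\item[(2)] Let $\cY$ be convex, and let $f(\bx,\cdot)$ be convex and $F(\bx,\cdot)$ be $L_F$-Lipschitz for every $\bx$. Then every $K$-stationary point $\bx$ satisfies
\[
\varphi_\epsilon(\bu)\ge\varphi_\epsilon(\bx)-K\Big(1+\frac{L_F\diam\cY}{\epsilon}\Big)\|\bu-\bx\|^2\qquad\text{for all }\bu\in\cX.
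\]
\end{enumerate}
\end{proposition}

Part (2) covers the setting of \cite{HLS}. There the condition excludes every feasible direction of first-order descent. By contrast, the Fritz John condition with a vanishing leading multiplier holds at every interior point of $\cX$ \cite[Proposition~7]{HLS}.

\subsection{Convergence of BVFM}

\begin{theorem}\label{thm:upper}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $L(\diam\cU)^2\le\min\{\sigma,\eta\}/2$. Algorithm~\ref{alg:1} makes at most $|\cZ|(1+\xi)^4e^{64R\rho}$ evaluations, and
\begin{equation}\label{eq:guar}
F(\hat\bx,\hat\by)\le\inf_{\bu\in\cU}\varphi_{\epsilon+\eta}(\bu)+\sigma/2 .
\end{equation}
In particular, if $L=0$ and $\cU=\cX$, then $\hat\bx$ is a $(\sigma,\eta)$-solution of PBP$\epsilon$. With $R=4\ln n$ in case (S) and $R=H^2$ in case (E), the number of evaluations is at most
\[
|\cZ|\,n^{262\rho}\quad\text{in case (S)},\qquad
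|\cZ|\,(1+\xi)^4e^{64H^2\rho}\quad\text{in case (E)}.
\]
\end{theorem}

For $\eta=\sigma$ the exponent is $O(\sigma^{-2})$. For $\eta\le\sigma$ it is $O(\sigma^{-2}\ln(1+\sigma/\eta))$, so the slack enters only through a logarithm. The bounds do not depend on $\epsilon$.

\begin{theorem}\label{thm:stat}
Suppose Assumptions~\ref{as:1} and~\ref{as:2} hold in case (E) with $L>0$, and put $M_F:=\max F-\min F$. Algorithm~\ref{alg:2} returns a $(\sigma,32L)$-stationary point after at most
\[
1+16\,(1+4M_F/\sigma)(J+1)\,|\cZ|\,2^{8/(L\sigma)}
\]
evaluations. If it is run for a sequence of values of $\sigma$ tending to zero, every accumulation point of the outputs is $32L$-stationary.
\end{theorem}

This holds for every $\epsilon>0$. It requires no convexity, no constraint qualification and no continuity of $\varphi_\epsilon$.

\subsection{Lower Bounds}

We first consider algorithms that know $\cX$ and a finite set $\cY$, and that learn objectives affine in $\bx$ through queries of two kinds. A query $\by\in\cY$ returns the two functions $F(\cdot,\by)$ and $f(\cdot,\by)$. A query $\bx\in\cX$ returns an exact maximizer $\by$ of $F(\bx,\cdot)$ on $\cS_\epsilon(\bx)$, together with its two functions. The oracle breaks ties, and computation between queries is free.

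\begin{theorem}\label{thm:oracle}
For every rational $\epsilon\in(0,1)$ there are $c,A_0>0$ such that the following holds for all rational $\sigma,\eta\in(0,A_0]$. A randomized algorithm that returns a $(\sigma,\eta)$-solution with probability at least $1/2$ needs, in the worst case,
\begin{enumerate}
\item[(1)] at least $n^{c\rho}$ queries on bimatrix games with $n$ rows, for infinitely many $n$;
\item[(2)] at least $e^{c\rho}$ queries on problems that satisfy Assumption~\ref{as:2} with $L=0$ on a Euclidean unit ball of suitable dimension.
\end{enumerate}
Both bounds hold even if a reference set with one element is given.
\end{theorem}

The hard instances in Theorem~\ref{thm:oracle} have many columns. The next result shows that the same exponent is needed when the whole game can be read. ETH \cite{IP} is the statement that, for some $c_0>0$, no deterministic algorithm decides 3-SAT on $V$ variables in time $O(e^{c_0V})$.

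\begin{theorem}\label{thm:eth}
Assume ETH. For every rational $\epsilon\in(0,1)$ there are $c,A_0>0$ such that the following holds for all fixed rational $\sigma,\eta\in(0,A_0]$.
\begin{enumerate}
\item[(1)] No deterministic algorithm computes a $(\sigma,\eta)$-solution of every bimatrix game in time $O(\ell^{\,c\rho})$.
\item[(2)] No deterministic algorithm computes a $(\sigma,0)$-solution of every bimatrix game in time $O(\ell^{\,c\ln\ell/\sigma^2})$. This remains true if $\cS_\epsilon$ is defined by a strict inequality, as in \cite{GHWX}.
\end{enumerate}
\end{theorem}

The scheme of \cite{GHWX} runs in time $\ell^{O(\ln\ell/\sigma^2)}$. Part (2) therefore answers their question, under ETH.

\section{Applications}\label{sec:5}

We now turn Theorem~\ref{thm:upper} into bounds that include the cost of the evaluations and of the reference set.

\subsection{Bimatrix Games}

\begin{corollary}\label{cor:games}
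Consider a bimatrix game, with rational $\epsilon>0$ and rational $\sigma,\eta,\nu\in(0,1)$ as part of the input.
\begin{enumerate}
\item[(1)] BVFM computes a $(\sigma,\eta)$-solution in deterministic time $\ell^{O(1)}n^{O(\rho)}$.
\item[(2)] With $\eta=\nu\sigma$, the time is $\ell^{O(1)}n^{O(\ln(1+1/\nu)/\sigma^2)}$. The output satisfies $\varphi_\epsilon(\hat\bx)\le v(\epsilon)+2\sigma$ whenever $\epsilon$ lies outside a set of Lebesgue measure at most $\nu$, which depends only on the game, $\sigma$ and $\nu$.
\item[(3)] The inequality in (2) also holds if for every column $\bz$ there is $\bx^{\bz}\in\Delta_n$ with $g(\bx^{\bz},\by,\bz)\ge\epsilon+\nu$ for all $\by\ne\bz$.
\end{enumerate}
\end{corollary}

The hypothesis in (3) says that the inducibility gap of \cite{GHWX} is at least $\epsilon+\nu$, and the proof uses their continuity argument. Part (2) shows that, in any given game, the quasi-polynomial difficulty of Theorem~\ref{thm:eth}(2) is confined to a small set of tolerances.

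\subsection{Nonlinear Lower Level Problems}

\begin{corollary}\label{cor:nonconvex}
Consider a mixture problem in which $\cY\subset\mathbb{R}^m$ has Euclidean diameter at most $1$ and all $F_i,f_i$ are $1$-Lipschitz. Let $h=\min\{\sigma,\eta\}/8$. Given a maximal $h$-separated subset of $\cY$, BVFM finds a $(\sigma,\eta)$-solution with $(1+2/h)^{2m}n^{O(\rho)}$ arithmetic operations and function values.
\end{corollary}

Up to scaling, this covers the GAN model of \cite{HLS} when the generator is a mixture of $n$ fixed generators and the losses are bounded and Lipschitz in the discriminator parameters. Both losses are then affine in the mixture weights, and no regularizer is needed to make either level convex or concave. The cost is exponential in $m$. Convexity removes this dependence.

\begin{corollary}\label{cor:convex}
Consider a mixture problem in which $\cY$ is convex with Euclidean diameter at most $1$, and all $f_i$ and $-F_i$ are convex, with an oracle returning their values and subgradients of norm at most $1$. For $\epsilon,\sigma\in(0,1]$, a point with $\varphi_\epsilon(\bx)\le v(\epsilon)+\sigma$ can be found deterministically with $n^{O(1/(\epsilon\sigma)^2)}$ oracle calls and projections onto $\cY$. This bound does not depend on $m$.
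\end{corollary}

\section{Conclusion}\label{sec:6}

For objectives that are affine in the leader's variable, BVFM solves PBP$\epsilon$ globally up to an error $\sigma$ and a slack $\eta$ in the tolerance. Its exponent $\rho$ has optimal order. In bimatrix games every fixed positive slack gives polynomial time, while under ETH zero slack requires quasi-polynomial time. For general smooth objectives the guarantee is stationarity, and it relies on approximate global evaluations of $\varphi_\epsilon$. We do not claim that the bounds in Theorem~\ref{thm:stat} and Corollary~\ref{cor:convex} are optimal. The constants have not been tuned, and no numerical experiments were performed.

\appendix

\section{Proofs of Propositions~\ref{pro:step}--\ref{pro:stat} and Theorems~\ref{thm:upper} and~\ref{thm:stat}}

\subsection{Proof of Supporting Lemmas}

\begin{lemma}\label{lem:count}
Give two letters the weights $\alpha\ge\beta>0$. For $R\ge0$, the number of words of total weight at most $R$, including the empty word, is at most $(1+\alpha/\beta)^{2+2R/\alpha}$.
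\end{lemma}

\begin{proof}
Put $\kappa=(2/\alpha)\ln(1+\alpha/\beta)$. Give the first letter the probability $p_1=\beta/(\alpha+\beta)$ and the second the probability $p_2=\alpha/(\alpha+\beta)$. Then $p_1\ge p_1^2=e^{-\kappa\alpha}$. Also $p_2\ge e^{-\kappa\beta}$, because
\[
\ln(1/p_2)\le\beta/\alpha\le(2\ln2)\beta/\alpha\le\kappa\beta.
\]
The words in question form a finite binary tree, with $T$ nodes say. This tree has $T+1$ missing children. Every infinite word has exactly one of them as a prefix, so their probabilities sum to $1$. Each has weight at most $R+\alpha$, and hence probability at least $e^{-\kappa(R+\alpha)}$. Thus $T+1\le e^{\kappa(R+\alpha)}$.
\end{proof}

\begin{lemma}\label{lem:tol}
Under Assumption~\ref{as:1}, the function $t\mapsto\varphi_{\epsilon+t}(\bu)$ is nondecreasing and right-continuous on $[0,\infty)$ for each $\bu\in\cX$. If $\cY$ and $f(\bu,\cdot)$ are convex and $F(\bu,\cdot)$ is $L_F$-Lipschitz, then
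\begin{equation}\label{eq:tol}
\varphi_{\epsilon+t}(\bu)\le\varphi_\epsilon(\bu)+L_F(\diam\cY)\,t/\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
Monotonicity is clear. Let $t_l\downarrow t$, and let $\by_l$ attain $\varphi_{\epsilon+t_l}(\bu)$. A subsequence of $(\by_l)$ converges to a point of $\cS_{\epsilon+t}(\bu)$. Hence $\lim_l\varphi_{\epsilon+t_l}(\bu)\le\varphi_{\epsilon+t}(\bu)$, which gives right-continuity.

For \eqref{eq:tol}, let $\by$ attain $\varphi_{\epsilon+t}(\bu)$ and let $\bz\in\cS(\bu)$. By convexity, the point $(\epsilon\by+t\bz)/(\epsilon+t)$ lies in $\cS_\epsilon(\bu)$. Its distance from $\by$ is at most $(\diam\cY)t/\epsilon$.
\end{proof}

\subsection{Proof of Proposition~\ref{pro:step}}

In case (E), the projection is nonexpansive, and
\[
\|\bx-\gamma\bd-\bu\|^2\le\|\bx-\bu\|^2-2\gamma^2+\gamma^2.
\]
In case (S), put $t=\gamma/2\le1/2$. We use $-\ln(1-a)\le a+a^2$ and $\ln(1-a)\le-a$ for $|a|\le1/2$. The change of $D/4$ equals
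\[
-\sum_iu_i\ln(1-td_i)+\ln(1-t\langle\bd,\bx\rangle)
\le t\langle\bd,\bu-\bx\rangle+t^2\le-\gamma^2/4 .
\]
This proves the claim. \qed

\subsection{Proof of Proposition~\ref{pro:alt}}

Suppose first that $\by\in\cS_{\epsilon+\eta}(\bu)$. Then $F(\bu,\by)\le\varphi_{\epsilon+\eta}(\bu)<F(\bx,\by)-\sigma/2$. Assumption~\ref{as:2} gives
\[
\langle\nabla_{\bx}F(\bx,\by),\bx-\bu\rangle\ge F(\bx,\by)-F(\bu,\by)-\sigma/4\ge\sigma/4 .
\]
Otherwise $f(\bu,\by)>f^*(\bu)+\epsilon+\eta$, so $g(\bu,\by,\bz)>\epsilon+3\eta/4$ by the choice of $\bz$. On the other hand, \eqref{eq:eval} gives $g(\bx,\by,\bz)\le f(\bx,\by)-f^*(\bx)\le\epsilon+\eta/4$. By Assumption~\ref{as:2},
\[
\langle-\nabla_{\bx}g(\bx,\by,\bz),\bx-\bu\rangle\ge g(\bu,\by,\bz)-g(\bx,\by,\bz)-\eta/4\ge\eta/4 .
\]
This is the second alternative. \qed

\subsection{Proof of Proposition~\ref{pro:stat}}

(1) For a local minimizer $\bx$ of either function, there is $r>0$ such that $\bar\varphi_\epsilon(\bx)\le\varphi_\epsilon(\bu)$ whenever $\bu\in\cX$ and $\|\bu-\bx\|\le r$. For such $\bu$ the required inequality follows by monotonicity in the tolerance. For all other $\bu$ it holds with $K=(\max F-\min F)/r^2$.

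(2) Put $\Gamma=1+L_F(\diam\cY)/\epsilon$. The function $f(\cdot,\by)-f^*=\max_{\bz}g(\cdot,\by,\bz)$ is $1$-Lipschitz. Hence $\cS_\epsilon(\bx)\subset\cS_{\epsilon+\delta}(\bu)$ for $\delta=\|\bu-\bx\|$, and \eqref{eq:tol} gives
\[
\varphi_\epsilon(\bx)\le\varphi_{\epsilon+\delta}(\bu)+\delta\le\varphi_\epsilon(\bu)+\Gamma\delta .
\]
This holds for all pairs of points, so $\varphi_\epsilon$ is continuous and equals $\bar\varphi_\epsilon$. Now apply \eqref{eq:tol} with $t=K\|\bu-\bx\|^2$ in Definition~\ref{def:stat}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

For each $\bz$, the nodes correspond to the words of weight at most $R$ in two letters with weights $\sigma^2/16$ and $\eta^2/16$. By Lemma~\ref{lem:count}, their number is at most
\[
(1+\xi^2)^{2+32R/A^2}\le(1+\xi)^{4+64R/A^2}=(1+\xi)^4e^{64R\rho}.
\]

Fix $\bu\in\cU$, choose $\bz\in\cZ$ with $f(\bu,\bz)\le f^*(\bu)+\eta/4$, and consider the tree of this $\bz$. Call a node $(\bx,w)$ \emph{good} if $D(\bu,\bx)\le R-w$. The root is good.

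Suppose that the pair recorded at a good node has $F(\bx,\by)>\varphi_{\epsilon+\eta}(\bu)+\sigma/2$. By Propositions~\ref{pro:alt} and~\ref{pro:step}, one of the two choices of $(\bd,\gamma)$ satisfies
\[
0\le D(\bu,\step(\bx,\bd,\gamma))\le R-w-\gamma^2 .
\]
The corresponding child is therefore created, and it is good. Since the tree is finite, some good node has $F(\bx,\by)\le\varphi_{\epsilon+\eta}(\bu)+\sigma/2$. This proves \eqref{eq:guar}.

If $L=0$ and $\cU=\cX$, then \eqref{eq:eval} and \eqref{eq:guar} give $\varphi_\epsilon(\hat\bx)\le v(\epsilon+\eta)+3\sigma/4$. In case (S) we have $e^{64R\rho}=n^{256\rho}$. Moreover $(1+\xi)^4\le e^{4\rho}\le n^{6\rho}$, because $A\le1$ and $n\ge2$. \qed

\subsection{Proof of Theorem~\ref{thm:stat}}

We have $L(\diam\cU_j)^2\le4Lr_j^2=\sigma_j/2$. Since $\sigma_j\ge\sigma$, the evaluations and the reference set are accurate enough for every call of Algorithm~\ref{alg:1}. Hence Theorem~\ref{thm:upper} applies with $\xi=1$. Each call makes at most
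\[
16|\cZ|\,2^{64r_j^2/\sigma_j^2}\le16|\cZ|\,2^{8/(L\sigma)}
\]
evaluations. Every pass through the loop except the last lowers $F(\bx,\by)$ by at least $\sigma/4$. This gives the stated count.

At termination, \eqref{eq:eval} and \eqref{eq:guar} give, for all $j\le J$ and $\bu\in\cU_j$,
\[
\varphi_\epsilon(\bx)\le F(\bx,\by)+\sigma/4\le F(\hat\bx,\hat\by)+\sigma/2\le\varphi_{\epsilon+\sigma_j}(\bu)+\sigma_j .
\]
Given $\bu\in\cX$, take the least $j$ with $\bu\in\cU_j$. If $j=0$, then $\sigma_j=\sigma$. Otherwise $r_j=2r_{j-1}<2\|\bu-\bx\|$, so $\sigma_j=8Lr_j^2\le32L\|\bu-\bx\|^2$. By monotonicity in the tolerance, $\bx$ is $(\sigma,32L)$-stationary.

Finally, let outputs $\bx_l$ with accuracies tending to zero converge to $\bar\bx$. Fix $\bu\in\cX$ and $t>32L\|\bu-\bar\bx\|^2$. For large $l$ we have $\varphi_\epsilon(\bx_l)\le\varphi_{\epsilon+t}(\bu)+t$, and hence $\bar\varphi_\epsilon(\bar\bx)\le\varphi_{\epsilon+t}(\bu)+t$. Let $t$ decrease to $32L\|\bu-\bar\bx\|^2$ and use Lemma~\ref{lem:tol}. \qed

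\section{Proofs of Theorems~\ref{thm:oracle} and~\ref{thm:eth}}

Both theorems use one construction. A mixed strategy on about $e^{O(s^2q)}$ rows stores $q$ symbols, each readable with a signal of size $s$. The larger of $\sigma,\eta$ determines $s$, and their ratio determines the size $B$ of the alphabet. The exponent $\rho$ arises as $(\ln B)/s^2$.

\subsection{Proof of Supporting Lemmas}

The first lemma is a geometric form of the classical random access codes of \cite{ANTV}. We include a proof.

\begin{lemma}\label{lem:cube}
For every rational $s\in(0,1/4]$ there are $k\ge1$ and $\cC\subset\{-1,1\}^k$ with $|\cC|\le e^{5s^2k}$ and $[-s,s]^k\subset\co\cC$.
\end{lemma}

\begin{proof}
Take $k$ large with $k(1/2+s)$ an integer. For $w\in\{-1,1\}^k$, let $E_w$ be the set of sign vectors that agree with $w$ in exactly $k(1/2+s)$ coordinates. We use the standard estimate
\[
2^{-k}\binom{k}{kp}\ge\frac{e^{-k\,\mathrm{KL}(p\|1/2)}}{k+1}
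\]
from \cite[Section~11.1]{CT}, together with $\mathrm{KL}(1/2+s\|1/2)\le4s^2$. They show that a uniform sign vector lies in $E_w$ with probability at least $p_k:=e^{-4s^2k}/(k+1)$.

Let $\cC$ consist of $k^2$ batches of $M=\lfloor e^{5s^2k}/k^2\rfloor$ independent uniform sign vectors. The probability that some batch misses $E_w$ is at most $k^2e^{-Mp_k}$. Conditionally on no batch missing it, the first hits in the batches are independent and uniform on $E_w$. Let $\omega^w\in\co\cC$ be their average. By symmetry, $w_i\omega^w_i$ has mean $2s$. By Hoeffding's inequality, it is smaller than $s$ with probability at most $e^{-k^2s^2/2}$.

Since $Mp_k$ grows exponentially in $k$,
\[
2^k\big(k^2e^{-Mp_k}+ke^{-k^2s^2/2}\big)\longrightarrow0 .
\]
So for large $k$ there is a choice of $\cC$ with $w_i\omega_i^w\ge s$ for all $w$ and $i$. Given $\zeta\in\mathbb{R}^k$, choose $w$ with $w_i\zeta_i=|\zeta_i|$. Then $\langle\zeta,\omega^w\rangle\ge s\|\zeta\|_1$. Thus the support function of $\co\cC$ dominates that of $[-s,s]^k$.
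\end{proof}

Let $B=2^b$ and $\Lambda=\{0,1\}^b$. We call the elements of $\Lambda^q$ \emph{assignments}.

\begin{lemma}\label{lem:code}
Let $s,k,\cC$ be as in Lemma~\ref{lem:cube}, let $q$ be a positive multiple of $k$, and put $n=B|\cC|^{q/k}\le Be^{5s^2q}$. There are linear functions $\psi_{i\alpha}$ on $\Delta_n$, for $i\in[q]$ and $\alpha\in\Lambda$, with coefficients $\pm1$ and the following property. For every $a\in\Lambda^q$ there is $\bx^a\in\Delta_n$ with
\begin{equation}\label{eq:code}
\psi_{i\alpha}(\bx^a)=s\ \text{ if }\alpha=a_i,\qquad \psi_{i\alpha}(\bx^a)=0\ \text{ otherwise}.
\end{equation}
\end{lemma}

\begin{proof}
Index the coordinates of $\bx$ by pairs $(\tau,\omega)\in\Lambda\times\cC^{q/k}$, and regard $\omega$ as a vector in $\{-1,1\}^q$. Let $\psi_{i\alpha}$ have the coefficient $\omega_i(-1)^{\langle\tau,\alpha\rangle}$ at $(\tau,\omega)$.

To define $\bx^a$, draw $\tau$ uniformly. Then draw $\omega$ so that each $\omega_i$ has conditional mean $s(-1)^{\langle\tau,a_i\rangle}$. This is possible because $[-s,s]^q\subset\co(\cC^{q/k})$. We obtain $\psi_{i\alpha}(\bx^a)=s\,\mathbb{E}_\tau(-1)^{\langle\tau,a_i+\alpha\rangle}$, which is \eqref{eq:code}.
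\end{proof}

We now fix the parameters. Given rational $\epsilon\in(0,1)$, put $\theta=\min\{\epsilon,1-\epsilon\}/4$ and $c_1=(\theta/128)^2$. For rational $\sigma,\eta>0$ with $A\le\theta/512$, let $s=128A/\theta\le1/4$. Let $B=2^b$ be the power of two with $8\xi<B\le16\xi$. Then $B\ge16$ and
\begin{equation}\label{eq:par}
s^2=A^2/c_1,\qquad b/s^2\ge(\ln B)/s^2\ge c_1\rho .
\end{equation}

Let $\Pi$ be a family of \emph{patterns}, each of which is a map $\pi:I_\pi\to\Lambda$ on a nonempty set $I_\pi\subset[q]$. The game $G(\Pi)$ has a column $0$, on which $F=f=0$. Each of its other columns carries two affine functions $P,Q$ of $\bx$:
\[
\begin{array}{c|c|c|c}
\text{type}&\text{index}&P&Q\\ \hline
\mathrm{I}&i\in[q]&1&\big(s-\sum_{\alpha\in\Lambda}\psi_{i\alpha}\big)/B\\[2pt]
\mathrm{II}&(i,\alpha)\in[q]\times\Lambda&s-\psi_{i\alpha}&\psi_{i\alpha}\\[2pt]
\mathrm{III}&\pi\in\Pi&|I_\pi|^{-1}\sum_{i\in I_\pi}\psi_{i\pi(i)}-2s/3&1
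\end{array}
\]
If $\sigma\ge\eta$, the costs of such a column are
\begin{equation}\label{eq:game}
F=\tfrac12+\theta P,\qquad f=\epsilon+2\eta-\theta Q .
\end{equation}
If $\sigma<\eta$, we interchange $P$ and $Q$ in \eqref{eq:game}. Since $|P|,|Q|\le2$ and $\eta\le\theta$, all costs lie in $[0,1]$. Affine functions on $\Delta_n$ are determined by their values at the vertices, so $G(\Pi)$ is a bimatrix game. It has $f^*\equiv0$, and $\{0\}$ is a reference set.

We decode $\bx$ into the assignment $a(\bx)$, where $a(\bx)_i$ is the first $\alpha$ that maximizes $\psi_{i\alpha}(\bx)$.

\begin{lemma}\label{lem:game}
The game $G(\Pi)$ has the following properties.
\begin{enumerate}
\item[(1)] If some assignment agrees with each $\pi\in\Pi$ on at most two thirds of $I_\pi$, then $v(\epsilon+\eta)\le1/2$.
\item[(2)] Suppose that $F(\bx,\by)\le1/2+\sigma$ for every column $\by$ with $f(\bx,\by)<\epsilon$. Then $a(\bx)$ extends no pattern in $\Pi$.
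\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $a$ be such an assignment. By \eqref{eq:code}, at $\bx^a$ the columns of type I have $Q=0$. Those of type II have $P=0$ or $Q=0$, and those of type III have $P\le0$. So every column has $F\le1/2$ or $f\ge\epsilon+2\eta$. Hence $\varphi_{\epsilon+\eta}(\bx^a)\le1/2$.

(2) Every column has $F\le1/2+\sigma$ or $f\ge\epsilon$ at $\bx$. In both versions of \eqref{eq:game}, this implies that every column other than $0$ satisfies
\begin{equation}\label{eq:or}
P(\bx)\le\frac{2A}{\theta}=\frac{s}{64}\qquad\text{or}\qquad Q(\bx)\le\frac{2A}{\xi\theta}\le\frac{s}{4B}.
\end{equation}
Write $a=a(\bx)$ and fix $i\in[q]$. For the column $i$ of type I, the first inequality in \eqref{eq:or} fails. Thus the average of $\psi_{i\alpha}(\bx)$ over $\alpha$ is at least $3s/(4B)$, and so $\psi_{ia_i}(\bx)>s/(4B)$. For the column $(i,a_i)$ of type II, the second inequality in \eqref{eq:or} therefore fails. It follows that $\psi_{ia_i}(\bx)\ge63s/64$.

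If $a$ extended some $\pi\in\Pi$, the column $\pi$ would have $P(\bx)\ge63s/64-2s/3>s/64$ and $Q(\bx)=1$. This contradicts \eqref{eq:or}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

Take $A_0=\theta/512$ and $q\ge3$. Call two assignments \emph{close} if they agree in more than $2q/3$ coordinates. A uniform assignment is close to a given one with probability at most $2^qB^{-2q/3}\le B^{-q/3}$.

Let $G_0=G(\Lambda^q)$. For $a\in\Lambda^q$, obtain $G_a$ from $G_0$ by setting $F=f=0$ on every column of type III that is close to $a$. Up to copies of column $0$, this is the game $G(\Pi_a)$, where $\Pi_a$ consists of the assignments that are not close to $a$. By Lemma~\ref{lem:game}(1), $G_a$ has $v(\epsilon+\eta)\le1/2$. By Lemma~\ref{lem:game}(2), every $(\sigma,\eta)$-solution $\bx$ of $G_a$ has $a(\bx)$ close to $a$.

Among the columns of type III in $G_0$, the column $a(\bx)$ maximizes $P(\bx)$, and $Q$ is constant. So among these columns it has both the largest value of $F$ and the smallest value of $f$ at $\bx$. We can therefore fix an oracle for $G_0$ that answers a query $\bx$ either by $a(\bx)$ or by a column that is not of type III.

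Attach the assignment $a(\bx)$ to a query or output $\bx$, and the assignment $\pi$ to a query of a column $\pi$ of type III. Consider a query whose attached assignment, if it has one, is not close to $a$. The answer for $G_0$ is then also valid for $G_a$. Indeed, the returned column is unchanged, and the changed columns are copies of column $0$, which already belonged to $\cS_\epsilon(\bx)$. Let the oracle for $G_a$ give this answer to all such queries.

Consider an algorithm with at most $T$ queries, fix its random bits, and run it on $G_0$. At most $T+1$ assignments are attached to this run. If none of them is close to $a$, the run on $G_a$ is identical and its output is wrong. For uniform $a$, the success probability is thus at most $(T+1)B^{-q/3}$. Success with probability $1/2$ on every $G_a$ forces
\[
T\ge\tfrac12B^{q/3}-1\ge B^{q/6},
\]
where we used $B^{q/6}\ge4$.

(1) As $q\to\infty$ through multiples of $k$, we have $n\to\infty$, and eventually $n\le e^{6s^2q}$. By \eqref{eq:par}, $B^{q/6}\ge n^{c_1\rho/36}$.

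(2) Take $q=\lfloor s^{-2}\rfloor\ge16$. Let $\cX$ be the unit ball of $\mathbb{R}^{qB}$, and let the $\psi_{i\alpha}$ be its coordinate functions. Then $|\psi_{i\alpha}|\le1$ on $\cX$, and \eqref{eq:code} defines a point of norm $s\sqrt q\le1$. These are the only properties of the $\psi_{i\alpha}$ that Lemma~\ref{lem:game} and the argument above use. All gradients of $P$ and $Q$ have norm at most $1$, so Assumption~\ref{as:2} holds with $L=0$. Since $q\ge1/(2s^2)$, we obtain $T\ge B^{q/6}\ge e^{c_1\rho/12}$. \qed

\subsection{Proof of Theorem~\ref{thm:eth}}

In both parts $s$ is a fixed rational number. So $k$ and $\cC$ are fixed finite objects, which we build into the reduction.

Take a 3-SAT formula with $V$ variables and no repeated clauses. Let $q$ be the least multiple of $k$ with $qb\ge V$, so that $q\le V/b+k$. After adding dummy variables, split the variables into $q$ groups of size $b$. This identifies $\Lambda^q$ with the set of truth assignments. For each clause, let $I$ be the set of at most three groups that contain its variables. Put into $\Pi$ every $\pi:I\to\Lambda$ that falsifies the clause.

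A satisfying assignment differs from each $\pi\in\Pi$ in at least one of at most three coordinates. So if the formula is satisfiable, Lemma~\ref{lem:game}(1) gives $v(\epsilon+\eta)\le1/2$. Lemma~\ref{lem:game}(2) then shows that $a(\bx)$ satisfies the formula for every $(\sigma,\eta)$-solution $\bx$ of $G(\Pi)$. We can therefore decide the formula by building $G(\Pi)$, computing a solution $\bx$, and testing $a(\bx)$. If the solver takes time $T$, the whole procedure takes time $O((\ell+T)^{C_0})$ for an absolute constant $C_0$.

The game has at most $Be^{5s^2q}$ rows and $O(V^3B^3)$ columns. In both parts below, its entries have $O(b+\ln V)$ bits and $b=O(\sqrt V)$. Hence
\begin{equation}\label{eq:size}
\ln\ell\le5s^2V/b+4b+O(\ln V),
\end{equation}
where the implied constant depends only on the fixed parameters. Choose
\[
c=\frac{c_0c_1}{200\,C_0}.
\]
Choose $A_0\le\theta/512$ so small that $c\ln2/A_0^2\ge1$. Then $c\rho\ge1$ whenever $A\le A_0$.

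(1) Here $b$ is fixed. For large $V$, \eqref{eq:size} and \eqref{eq:par} give $\ln\ell\le6s^2V/b\le6V/(c_1\rho)$. A solver with $T=O(\ell^{c\rho})$ would decide 3-SAT in time $O(e^{6cC_0V/c_1})$. This contradicts ETH.

(2) Put $s=128\sigma/\theta$, $b=\lceil s\sqrt V\rceil$ and $\eta=16\sigma/2^b$. For large $V$ we have $\eta\le\sigma$. Then $A=\sigma$ and $B=2^b=16\xi$, in agreement with the construction.

A $(\sigma,0)$-solution is also a $(\sigma,\eta)$-solution. If $\cS_\epsilon$ is defined by a strict inequality, the optimal value is still at most $v(\epsilon+\eta)$. So for a satisfiable formula, a $\sigma$-optimal point meets the hypothesis of Lemma~\ref{lem:game}(2) under either convention.

By \eqref{eq:size}, $\ln\ell\le10s\sqrt V$ for large $V$. Consequently
\[
\ell^{\,c\ln\ell/\sigma^2}\le e^{100cs^2V/\sigma^2}=e^{100cV/c_1}.
\]
A solver with this running time would decide 3-SAT in time $O(e^{100cC_0V/c_1})=O(e^{c_0V/2})$. This contradicts ETH. \qed

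\section{Proofs of Corollaries~\ref{cor:games}--\ref{cor:convex}}

\subsection{Proof of Corollary~\ref{cor:games}}

(1) Use $\cZ=\cY$, exact evaluations, and $R=4\lceil\log_2n\rceil$. By Theorem~\ref{thm:upper} there are $|\cY|n^{O(\rho)}$ nodes. Up to normalization, each coordinate of an iterate is a product of at most $16R(\xi/A)^2$ rational factors $1-\gamma d_i/2$, each of bit length $O(\ell)$. So each node can be processed exactly in time polynomial in $\ell$ and $\xi/A$. Finally, $\xi\le e^{\rho}$ and $1/A\le e^{2\rho}$, so $\xi/A\le n^{O(\rho)}$.

(2) The function $v$ is nondecreasing with values in $[0,1]$. For every $T>0$,
\[
\int_0^T\big(v(\epsilon+\eta)-v(\epsilon)\big)\,d\epsilon=\int_T^{T+\eta}v-\int_0^\eta v\le\eta .
\]
Hence the set of $\epsilon>0$ with $v(\epsilon+\eta)>v(\epsilon)+\sigma$ has measure at most $\eta/\sigma=\nu$. Outside this set, a $(\sigma,\eta)$-solution satisfies the claimed inequality.

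(3) Let $\bu\in\Delta_n$ and $\bz\in\cS(\bu)$, and put $\bu'=(1-\sigma)\bu+\sigma\bx^{\bz}$. If $\by\notin\cS_\epsilon(\bu)$, then $\by\ne\bz$ and
\[
g(\bu',\by,\bz)>(1-\sigma)\epsilon+\sigma(\epsilon+\nu)=\epsilon+\eta.
\]
Thus $\cS_{\epsilon+\eta}(\bu')\subset\cS_\epsilon(\bu)$. Since $F(\bu',\by)\le F(\bu,\by)+\sigma$ for all $\by$, we get $v(\epsilon+\eta)\le v(\epsilon)+\sigma$. \qed

\subsection{Proof of Corollary~\ref{cor:nonconvex}}

Let $\cZ$ be the given set. By maximality it is an $h$-net of $\cY$, and hence a reference set. A comparison of volumes gives $|\cZ|\le(1+2/h)^m$.

To evaluate at $\bx$, compute $t=\min_{\bz\in\cZ}f(\bx,\bz)\in[f^*(\bx),f^*(\bx)+h]$. Then maximize $F(\bx,\cdot)$ over $\{\by\in\cZ:f(\bx,\by)\le t+\epsilon+h\}$. This set contains a point within distance $h$ of a maximizer in \eqref{eq:pbp}, so the result satisfies \eqref{eq:eval}. One evaluation costs $O(n|\cZ|)$ operations, and Theorem~\ref{thm:upper} completes the proof. \qed

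\subsection{Proof of Corollary~\ref{cor:convex}}

We run BVFM with the accuracies $\sigma/2$ and $\eta=\epsilon\sigma/2$. By \eqref{eq:tol}, $v(\epsilon+\eta)\le v(\epsilon)+\sigma/2$, so the output has the required quality. For these accuracies, $\rho\le4/(\epsilon\sigma^2)$. It remains to construct a reference set and the evaluations.

\emph{Reference set.} Let $T=\lceil16/\eta^2\rceil$ and fix $\bz_1\in\cY$. For each sequence $(i_1,\dots,i_T)\in[n]^T$, run
\[
\bz_{j+1}=\proj_{\cY}(\bz_j-T^{-1/2}\bd_j),
\]
where $\bd_j$ is the subgradient of $f_{i_j}$ at $\bz_j$. Put the average $\bar\bz$ of $\bz_1,\dots,\bz_T$ into $\cZ$. For every $\bz\in\cY$,
\[
f_{i_j}(\bz_j)-f_{i_j}(\bz)\le\frac{\sqrt T}{2}\big(\|\bz_j-\bz\|_2^2-\|\bz_{j+1}-\bz\|_2^2\big)+\frac1{2\sqrt T}.
\]
The sum of the left sides over $j\le T$ is therefore at most $\sqrt T$.

Given $\bu\in\Delta_n$, take $\bz\in\cS(\bu)$ and draw the $i_j$ independently from $\bu$. Since $\bz_j$ is independent of $i_j$, convexity gives $\mathbb{E}f(\bu,\bar\bz)\le f^*(\bu)+T^{-1/2}\le f^*(\bu)+\eta/4$. So $\cZ$ is a reference set with at most $n^T$ elements.

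\emph{Evaluations.} Let $h=\eta/8$. The same subgradient iteration, applied to $f(\bx,\cdot)$ for $\lceil h^{-2}\rceil$ steps, gives a value $t\in[f^*(\bx),f^*(\bx)+h]$. We then use Polyak's switching rule \cite{Po}. Call $\by_j$ \emph{accepted} if $f(\bx,\by_j)\le t+\epsilon+h$. Starting anywhere in $\cY$, set $\by_{j+1}=\proj_{\cY}(\by_j-h\bd_j)$. Here $\bd_j$ is a subgradient of $-F(\bx,\cdot)$ at $\by_j$ if $\by_j$ is accepted, and of $f(\bx,\cdot)$ otherwise.

Let $\by^*$ attain $\varphi_\epsilon(\bx)$. Unless $\by_j$ is accepted and has $F(\bx,\by_j)\ge\varphi_\epsilon(\bx)-h$, convexity gives $\langle\bd_j,\by_j-\by^*\rangle\ge h$. The squared distance to $\by^*$ then drops by at least $h^2$, as in Proposition~\ref{pro:step}. This can happen in at most $h^{-2}$ consecutive steps. So among the first $\lfloor h^{-2}\rfloor+1$ iterates, the accepted one with the largest value of $F$ is an evaluation with accuracy $(\sigma/2,\eta)$.

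Each evaluation uses $O(n/\eta^2)$ oracle calls and projections. By Theorem~\ref{thm:upper}, the total is $n^{O(1/(\epsilon\sigma)^2)}$. \qed

\begin{thebibliography}{99}

\bibitem{ANTV} A. Ambainis, A. Nayak, A. Ta-Shma, U. Vazirani, Dense quantum coding and quantum finite automata, J. ACM 49 (2002) 496--511.

\bibitem{AHK} S. Arora, E. Hazan, S. Kale, The multiplicative weights update method: a meta-algorithm and applications, Theory Comput. 8 (2012) 121--164.

\bibitem{BHI} M. B\u{a}doiu, S. Har-Peled, P. Indyk, Approximate clustering via core-sets, in: Proc. STOC, 2002.

\bibitem{BHKM} A. Ben-Tal, E. Hazan, T. Koren, S. Mannor, Oracle-based robust optimization via online learning, Oper. Res. 63 (2015) 628--638.

\bibitem{CZZ} Q. Cao, S. Zeng, J. Zhang, A single-loop gradient algorithm for pessimistic bilevel optimization via smooth approximation, arXiv:2509.26240, 2025.

\bibitem{CZZZ} Q. Cao, B. Zeng, S. Zeng, J. Zhang, Single-loop gradient algorithms for pessimistic bilevel optimization problems, arXiv:2609.11183, 2026.

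\bibitem{CS} V. Conitzer, T. Sandholm, Computing the optimal strategy to commit to, in: Proc. ACM EC, 2006.

\bibitem{CT} T. M. Cover, J. A. Thomas, Elements of Information Theory, 2nd ed., Wiley, 2006.

\bibitem{DKM} I. Diakonikolas, D. M. Kane, P. Manurangsi, Nearly tight bounds for robust proper learning of halfspaces with a margin, in: Proc. NeurIPS, 2019.

\bibitem{GHWX} J. Gan, M. Han, J. Wu, H. Xu, Robust Stackelberg equilibria, arXiv:2304.14990, 2023.

\bibitem{HLS} H. Huo, R. Liu, Z. Su, A perturbed value-function-based interior-point method for perturbed pessimistic bilevel problems, arXiv:2401.03636, 2024.

\bibitem{IP} R. Impagliazzo, R. Paturi, On the complexity of $k$-SAT, J. Comput. Syst. Sci. 62 (2001) 367--375.

\bibitem{LSS} L. Lampariello, S. Sagratella, O. Stein, The standard pessimistic bilevel problem, SIAM J. Optim. 29 (2019) 1634--1656.

\bibitem{LM} P. Loridan, J. Morgan, $\varepsilon$-regularized two-level optimization problems: approximation and existence results, in: Optimization, Lecture Notes in Math. 1405, Springer, 1989.

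\bibitem{Po} B. T. Polyak, A general method for solving extremal problems, Soviet Math. Dokl. 8 (1967) 593--597.

\bibitem{SGW} A. Subramanyam, C. E. Gounaris, W. Wiesemann, $K$-adaptability in two-stage mixed-integer robust optimization, arXiv:1706.07097, 2017.

\bibitem{Tr} P. Traxler, The time complexity of constraint satisfaction, in: Proc. IWPEC, 2008.

\bibitem{WTKR} W. Wiesemann, A. Tsoukalas, P.-M. Kleniati, B. Rustem, Pessimistic bilevel optimization, SIAM J. Optim. 23 (2013) 353--380.

\bibitem{YZ} K. Yang, H. Zhang, Computational aspects of Bayesian persuasion under approximate best response, arXiv:2402.07426, 2024.

\bibitem{YJY} Z. Yang, R. Jiang, M.-C. Yue, Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions, arXiv:2612.13051, 2026.

\end{thebibliography}

\end{document}
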